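# STEEPEST DESCENT ON SURFACES WITH SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cauchy's method of steepest descent with exact line search in $\mathbb R^p$, $p\ge2$. Suppose that a functional has a locally Lipschitz Hessian, and add to it almost any quadratic polynomial. Then, from almost every initial point, every bounded trajectory converges to a local minimum and obeys the two-direction law that Akaike proved for quadratic functionals. For an unperturbed real-analytic functional and almost every scalar product, nondegenerate and Morse–Bott saddle points are avoided from almost every initial point. For any nonconstant complex polynomial $P$, descent on $|P|^2$ drives $P$ to zero from every point outside countably many algebraic curves.

---

**1.** The subject of this note is Cauchy's method ⁽¹⁾, applied without modification to functionals $\Phi(x)$, $x\in\mathbb R^p$, $p\ge2$, that have saddle points. We write $g=\nabla\Phi$ and $H=\nabla^2\Phi$. A *saddle point* is a stationary point at which $H$ has a negative eigenvalue.

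An *exact step* from a nonstationary point $x$ leads to
$$x'=x-\alpha g(x),$$
where the *multiplier* $\alpha>0$ is a local minimum point of $\varphi(t)=\Phi(x-tg(x))$ and $\varphi(\alpha)\le\varphi(t)$ for $0\le t\le\alpha$. Both customary rules, the nearest minimum and the least value on the ray, give exact steps.

A *trajectory* is a sequence $x_0,x_1,\dots$ joined by exact steps which is infinite or ends at a stationary point. In the latter case it is said to converge to that point. Our statements hold simultaneously for all trajectories issuing from a given point.

If $\varphi''(\alpha)>0$, the root $\alpha$ of $\varphi'=0$ continues to nearby $x$ and defines a $C^1$ map $x\mapsto x'$. We call the step *invertible* if, in addition, this map has nonzero Jacobian at $x$. We consider functionals with the following properties.

1°. $\Phi$ is twice differentiable and $H$ is locally Lipschitz.

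2°. For almost every $x$, each exact step from $x$ is invertible or ends at a stationary point where $H$ is positive semidefinite and singular.

We show that 2° holds generically, and that under 1° and 2° almost no initial point leads to a nondegenerate saddle point. The same argument determines how a typical trajectory approaches a minimum.

**2.** Glazman ⁽²⁾ obtained convergence to a local minimum from every initial point by supplementing gradient relaxation with special steps and controlling sequences. He also observed that convergence had not been proved for the existing methods of descent on the squared modulus of a polynomial. This raises the question of how large a set of initial points needs such additions when the descent is the classical one.

For a small constant multiplier the set has measure zero ⁽³˒⁴⁾. Muşat and Boumal extended this conclusion to a modified Armijo search whose multiplier eventually becomes constant ⁽⁵⁾, and to certain schedules prescribed in advance ⁽⁶⁾. In ⁽⁵⁾ they ask whether gradient descent with a standard line search avoids saddle points, and they explain why center-stable manifold theorems do not answer this. For exact search the multiplier depends on the current point and need not converge, and the step map is generally not differentiable at the saddle point.

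The corresponding question at a minimum goes back to Forsythe and Motzkin. For a positive definite quadratic functional, Akaike ⁽⁷⁾ proved that the gradients typically alternate between two limiting directions in the plane of the extreme eigenvectors; see also ⁽⁸˒⁹⁾. His proof uses the fact that the eigencomponents of the gradient are simply multiplied by scalars at each step, which fails for nonquadratic functionals. I know of no proof of the law for them. Limiting directions of the gradient flow are studied in ⁽¹⁰⁾.

Several ideas below are borrowed. Relation (5) is a perturbed form of the monotonicity found in ⁽⁷˒⁸⁾. Invariant cones are a standard device ⁽¹¹⁾. The passage from a local null set to a global one follows ⁽³⁻⁵⁾, and the length estimate in Lemma 1 follows ⁽¹²⁾.

**3.** Condition 2° cannot be omitted. Let $\chi$ be smooth, supported in $[-\frac12,\frac12]$ and equal to 1 near zero. For small $\varepsilon$ put
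$$\Phi(x,y)=x^2-2y^2+y^4+\chi(x-1)\chi(y/\varepsilon)(3y^2-y^4).$$
On the support of the last term, $\Phi_x=2x+O(\varepsilon^2)>0$. The stationary points are therefore the nondegenerate saddle point $(0,0)$ and the minima $(0,\pm1)$.

Near $(1,0)$ we have $\Phi=x^2+y^2$, so the antigradient points at the origin. On a line $y=mx$ with small $m$,
$$x\Phi_x+y\Phi_y=2x^2(1+O(m^2))+4y^4>0\qquad(x\ne0).$$
Thus a whole neighborhood of $(1,0)$ is sent to the saddle point in one step.

**4.** We pass to the statements. Put $u_k=g(x_k)/|g(x_k)|$. Let a trajectory converge to a point at which the Hessian $H$ has eigenvalues $0<\lambda_1<\dots<\lambda_p$. We say that it *obeys the two-direction law* if it is infinite and the following hold.

1) $u_{2k}\to u$ and $u_{2k+1}\to v$. The orthogonal vectors $u,v$ lie in the plane of the eigenvectors belonging to $\lambda_1$ and $\lambda_p$, and neither is an eigenvector.

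2) If $x^*$ is the limit, then
$$\frac{\Phi(x_{k+1})-\Phi(x^*)}{\Phi(x_k)-\Phi(x^*)}\to\rho=1-\frac{\lambda_1\lambda_p}{(Hu,u)(Hv,v)},\qquad 0<\rho\le\Big(\frac{\lambda_p-\lambda_1}{\lambda_p+\lambda_1}\Big)^2. \tag{1}$$

**Theorem 1.** *Let $\Phi$ satisfy 1°. For almost every polynomial $q$ of degree at most two and almost every $x_0$, every bounded trajectory of $\Phi+q$ issuing from $x_0$ converges to a nondegenerate local minimum and obeys the two-direction law.*

This will follow from two results on individual functionals. Call a stationary point $x^*$ *regular* if
$$|\Phi(x)-\Phi(x^*)|\le C|g(x)|^2$$
near $x^*$. Nondegenerate stationary points are regular, as are the points of stationary manifolds that are nondegenerate in the sense of Morse and Bott.

**Theorem 2.** *Let $\Phi$ satisfy 1° and 2°. For almost every $x_0$, every trajectory issuing from $x_0$ has the following properties.*

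*a) It neither ends at a saddle point nor converges to a regular saddle point.*

*b) If its multipliers are bounded and its length is finite, it converges to no saddle point at all. For real-analytic $\Phi$ the assumption on the length is unnecessary.*

*c) If it converges to a nondegenerate minimum at which the Hessian has simple spectrum, it obeys the two-direction law.*

**Theorem 3.** *Condition 2° holds in each of the following cases:*

*a) for $\Phi+q$, where $\Phi$ satisfies 1° and $q$ is almost any polynomial of degree at most two;*

*b) for every real-analytic $\Phi$, if gradients are taken with respect to almost any scalar product on $\mathbb R^p$;*

*c) for every real-analytic $\Phi$ that has an everywhere positive definite Hessian and attains its minimum at a point where the Hessian is not a multiple of the identity.*

Theorem 2 leaves open convergence to a nonregular saddle point with unbounded multipliers or, for nonanalytic $\Phi$, with infinite length.

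**5.** For algebraic equations no genericity is needed, and the saddle points may be arbitrarily degenerate.

**Theorem 4.** *Let $P$ be any nonconstant complex polynomial and $\Phi(z)=|P(z)|^2$. If $z_0$ lies outside a certain countable union of real algebraic curves, then every trajectory issuing from $z_0$ ends at a root or satisfies $P(z_k)\to0$. Under the nearest-minimum rule it converges to a single root.*

**6.** The proof of Theorem 2 begins by dividing trajectories into two types. Assume 1°. For a step from $x_k$ to a nonstationary point $x_{k+1}$, put
$$r_k=|g(x_k)|,\qquad s_k=|x_{k+1}-x_k|,$$
$$A_k=\int_0^1H\big((1-t)x_k+tx_{k+1}\big)\,dt,\qquad \mu_k=(A_ku_k,u_k).$$
We have $g(x_{k+1})=r_ku_k-s_kA_ku_k$, and exactness gives $u_{k+1}\perp u_k$. Hence
$$\mu_k=\frac{r_k}{s_k}=\frac1{\alpha_k},\qquad A_ku_k=\mu_ku_k-\beta_ku_{k+1},\qquad \beta_k=\mu_k\frac{r_{k+1}}{r_k}. \tag{2}$$

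Let $\Lambda$ be a Lipschitz constant of $H$ on a ball containing the step. The second derivative of $\Phi(x_k-tu_k)$ on $[0,s_k]$ has mean $\mu_k$, so it is at most $\mu_k+\Lambda s_k$. Comparison with the value at $t=r_k/(\mu_k+\Lambda s_k)\le s_k$ gives
$$\Phi(x_k)-\Phi(x_{k+1})\ge\frac{r_k^2}{2(\mu_k+\Lambda s_k)}. \tag{3}$$
In particular, all limit points of a bounded trajectory are stationary and have the same value of $\Phi$.

**Lemma 1.** *Let an infinite trajectory converge to $x^*$. Suppose that $x^*$ is regular, or that $\Phi$ is analytic and the multipliers are bounded. Then*
$$\inf\mu_k>0,\qquad\sum s_k<\infty. \tag{4}$$

*Proof.* Put $\Delta_k=\Phi(x_k)-\Phi(x^*)>0$. At a regular point, (3) gives $\mu_k+\Lambda s_k\ge1/(2C)$ for large $k$. Since $s_k\to0$, we get $\inf\mu_k>0$. In the analytic case this is assumed.

In both cases $\Delta_k^\theta\le Cr_k$ for large $k$, with some $0<\theta<1$, by regularity or by the Łojasiewicz gradient inequality. Also $\Delta_k-\Delta_{k+1}\ge cr_ks_k$, by (2) and (3). Therefore
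$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})\ge c's_k,$$
and the length is finite. ∎

Let $x^*$ be stationary, let $H=H(x^*)$, and let $\mu,\nu,\beta>0$. For $\omega=(x^*,\mu,\nu,\beta)$, denote by $F_\omega$ the compact set of orthonormal pairs $u,v$ such that
$$Hu=\mu u-\beta v,\qquad Hv=\nu v-\beta u.$$
Such a pair spans an invariant plane of $H$. The eigenvalues $a<b$ on this plane satisfy $a+b=\mu+\nu$ and $ab=\mu\nu-\beta^2$. Put $\rho=\beta^2/(\mu\nu)$.

**Lemma 2.** *An infinite trajectory satisfying (4), with limit $x^*$, is of one of two types.*

*Quadratic type: $r_{k+1}=O(r_k^2)$.*

*Zigzag type $\omega$: for some $\omega=(x^*,\mu,\nu,\beta)$ with $\rho\le1$, the distance from the pair $u_{2k},u_{2k+1}$ to $F_\omega$ tends to zero, and $u_{k+2}-u_k\to0$.*

*Proof.* The matrices $A_k$ are symmetric, and $A_{k+1}-A_k=O(s_k+s_{k+1})$. By (2),
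$$\beta_k=-(u_k,A_ku_{k+1})=\beta_{k+1}(u_k,u_{k+2})+O(s_k+s_{k+1}).$$
Equivalently,
$$\beta_{k+1}-\beta_k=\tfrac12\beta_{k+1}|u_{k+2}-u_k|^2+O(s_k+s_{k+1}). \tag{5}$$
The sequence $\beta_k\le\|A_k\|$ is bounded and increases up to a summable error. It therefore has a limit $\beta$.

Suppose $\beta=0$. Then $r_{k+1}/r_k\to0$, so $\sum_{j\ge k}s_j=O(r_k)$. Summing (5) from $k$ to infinity gives $\beta_k=O(r_k)$, and (2) gives the quadratic type.

Suppose $\beta>0$. Then (5) gives $u_{k+2}-u_k\to0$, and hence $\mu_{k+2}-\mu_k\to0$. By (2), every limit point $(u,v,\mu,\nu)$ of $(u_{2k},u_{2k+1},\mu_{2k},\mu_{2k+1})$ satisfies the equations defining $F_\omega$. There are finitely many pairs of eigenvalues $a,b$, and so finitely many possible pairs $\mu,\nu$.

A bounded sequence with finitely many limit points and vanishing increments converges. Thus $\mu_{2k}\to\mu$ and $\mu_{2k+1}\to\nu$. Finally, $\rho=\lim r_{k+2}/r_k\le1$ because $r_k\to0$. ∎

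**7.** We next compare two steps. Quantities belonging to the second carry a tilde, and $\delta$ denotes the first quantity minus the second. From $x'=x-g/\mu$ we obtain the exact identities
$$\delta x'=\delta x-\frac{\delta g}{\mu}+\frac{\tilde r\,\delta\mu}{\mu\tilde\mu}\,\tilde u, \tag{6}$$
$$\tilde r\,\delta\mu=\big(A(u+\tilde u),\,\delta g-u\,\delta r\big)+\tilde r\,(\delta A\,\tilde u,\tilde u),\qquad \delta r=\Big(\delta g,\frac{ru+\tilde r\tilde u}{r+\tilde r}\Big).$$
In a fixed ball, $\|\delta A\|\le\Lambda(|\delta x|+|\delta x'|)$. If $\mu,\tilde\mu$ are bounded below and $\tilde r$ is small enough, the term containing $|\delta x'|$ can be absorbed on the left. This gives
$$|\delta x'|+\|\delta A\|+\tilde r|\delta\mu|\le C_1|\delta x|. \tag{7}$$

Now let the endpoints of both steps tend to a stationary point with Hessian $H$. Let $u$ and $\tilde u$ tend to the same vector $w$, where $m=(Hw,w)>0$. The identities then give
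$$\delta x'=L_w\delta x+o(|\delta x|),\qquad L_wh=h-\frac{Hh}{m}+\frac2{m^2}(Hw-mw,Hh)\,w. \tag{8}$$

For a pair $u,v$ in $F_\omega$, both $L_u$ and $L_v$ preserve the plane of $u,v$ and its orthogonal complement. In the basis $u,v$ their matrices are
$$\begin{pmatrix}2\beta^2/\mu^2&\beta(\mu-2\nu)/\mu^2\\ \beta/\mu&(\mu-\nu)/\mu\end{pmatrix},\qquad \begin{pmatrix}(\nu-\mu)/\nu&\beta/\nu\\ \beta(\nu-2\mu)/\nu^2&2\beta^2/\nu^2\end{pmatrix}. \tag{9}$$
Their determinants are $\beta^2/\mu^2$ and $\beta^2/\nu^2$, and their product has trace $2\rho$. So $B=L_vL_u$ has the double eigenvalue $\rho$ on the plane. On the complement $B=Q(H)$, where
$$Q(\lambda)=\Big(1-\frac\lambda\mu\Big)\Big(1-\frac\lambda\nu\Big)=\rho+\frac{(\lambda-a)(\lambda-b)}{\mu\nu}. \tag{10}$$

Call a zigzag type $\omega$ *exceptional* if $x^*$ is a saddle point, or if $x^*$ is a nondegenerate minimum and $H(x^*)$ has an eigenvalue outside $[a,b]$.

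**Lemma 3.** *There is a set of measure zero that meets every trajectory of exceptional zigzag type.*

*Proof.* Fix an exceptional $\omega$. Put $\tau_0=1$ at a saddle point and $\tau_0=\rho$ at a minimum. Let $\sigma$ be the maximum of $|Q|$ on the spectrum of $H$. By (10), $\sigma>\tau_0\ge\rho$.

Let $U$ be the sum of the eigenspaces on which $|Q|=\sigma$, and let $V=U^\perp$. All vectors of the pairs in $F_\omega$ lie in $V$. Moreover, $H$ is invertible on $U$: at a saddle point $Q(0)=1<\sigma$, and at a minimum $H$ is invertible.

Choose $\tau\in(\tau_0,\sigma)$ exceeding all the other values of $|Q|$ on the spectrum. By (9) and (10) there is an $n\ge1$, the same for all pairs in $F_\omega$, such that
$$|B^n\xi|=\sigma^n|\xi|\quad(\xi\in U),\qquad|B^n\zeta|\le\tau^n|\zeta|\quad(\zeta\in V). \tag{11}$$

Consider the infinite trajectories that stay within $\varepsilon$ of $x^*$ and whose pairs $u_{2k},u_{2k+1}$ all lie within $\varepsilon$ of $F_\omega$. Let $N_\omega$ be the set of their initial points. In the rest of the proof, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the trajectories and in $k$.

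Take two such trajectories, and write $\delta x_k=\xi_k+\zeta_k$ with $\xi_k\in U$, $\zeta_k\in V$. Suppose that $|\xi_k|>|\zeta_k|$ for some even $k$. Since $\delta g_k=H\delta x_k+o(|\delta x_k|)$, the $U$-component of $\delta g_k$ has length at least $c|\delta x_k|$. That component is also $o(r_k+\tilde r_k)$, because $u_k$ and $\tilde u_k$ lie within $\varepsilon$ of $V$. Hence $|\delta g_k|=o(r_k+\tilde r_k)$, and so $u_k-\tilde u_k=o(1)$.

By (2), during the next $2n$ steps both trajectories alternate, up to $o(1)$, between the vectors of one and the same pair in $F_\omega$. Thus (8) gives
$$\delta x_{k+2n}=B^n\delta x_k+o(|\delta x_k|).$$
For small $\varepsilon$, (11) now yields
$$|\xi_{k+2n}|>|\zeta_{k+2n}|,\qquad|\xi_{k+2n}|\ge\tau^n|\xi_k|.$$
By induction, $|\delta x_{k+2nj}|\ge\tau^{nj}|\xi_k|$ for all $j$.

At a saddle point this is impossible, since $\tau>1$ and the trajectories are bounded. At a minimum it is also impossible, since both trajectories satisfy $r_{i+2}/r_i=\rho+o(1)$ and $|x_i-x^*|\le Cr_i$, while $\rho<\tau$.

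Consequently, for some $\varepsilon=\varepsilon(\omega)$, any two points of $N_\omega$ satisfy $|\xi_0|\le|\zeta_0|$. Thus $N_\omega$ is a Lipschitz graph over a subset of the proper subspace $V$, and it has measure zero.

By compactness, $F_{\omega'}$ lies within $\varepsilon(\omega)/2$ of $F_\omega$ for all $\omega'$ near $\omega$. So $\omega$ has a neighborhood such that every trajectory whose type lies in it meets $N_\omega$. Countably many of these neighborhoods cover all exceptional types. ∎

**8.** A trajectory of quadratic type need not alternate between two directions, and the preceding argument does not apply to it. Here we use the speed of convergence.

For such a trajectory there is an integer $K$ with
$$|x_k|\le K,\qquad\mu_k\ge1/K,\qquad r_{k+1}\le Kr_k^2.$$
Given $\vartheta\le1/2$, we may discard initial terms so that $Kr_0\le\vartheta$. Then, with $\vartheta_k=\vartheta^{2^k}$,
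$$r_k,\ s_k,\ \beta_k,\ |x_k-x^*|\le C\vartheta_k. \tag{12}$$
It suffices to treat each $K$ separately. The constants below do not depend on $\vartheta$, which is chosen last.

**Lemma 4.** *There is a set of measure zero that meets every trajectory of quadratic type converging to a saddle point.*

*Proof.* Increasing $K$, assume that $H(x^*)e=\lambda e$ with $|e|=1$ and $\lambda\le-1/K$. Dividing the trajectories into finitely many families, assume also that $|e-e^0|\le1/4$ for a fixed unit vector $e^0$.

Take two trajectories of one family with distinct initial points. Their limits may differ; let $x^*,e,\lambda$ refer to the first. Put
$$y_k=(e,\delta x_k),\qquad d_k=|\delta x_k|,\qquad\varepsilon_k=\vartheta_k+d_k.$$
By (12),
$$(e,\delta g_k)=\lambda y_k+O(\varepsilon_kd_k),\qquad\tilde A_k=H(x^*)+O(\varepsilon_k). \tag{13}$$
Take the scalar product of $(\tilde A_k-\tilde\mu_k)\tilde u_k=-\tilde\beta_k\tilde u_{k+1}$ with $e$. Since $\tilde\mu_k-\lambda\ge2/K$, we get $(e,\tilde u_k)=O(\varepsilon_k)$. Now (6) and (7) give
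$$y_{k+1}=(1+|\lambda|/\mu_k)\,y_k+O(\varepsilon_kd_k),$$
so that $|y_k|\le|y_{k+1}|+C\varepsilon_kd_k$.

By (12) and (13), $|y_n|\le C(\vartheta_n+\varepsilon_nd_n)$. By (7), $d_k\le C_1^kd_0$. Hence, for every $n$,
$$|y_0|\le C\vartheta_n+Cd_0\sum_{k\ge0}C_1^k\vartheta_k+Cd_0^2\sum_{k\le n}C_1^{2k}.$$
Take the least $n$ with $2^{-2^n}\le d_0^2$. The last sum is then bounded by a power of $\log(1/d_0)$. The infinite sum tends to zero with $\vartheta$.

Thus $|y_0|\le d_0/4$ when $\vartheta$ and $d_0$ are small, and so $|(e^0,\delta x_0)|\le|\delta x_0|/2$. The initial points of the family therefore lie locally on a Lipschitz graph over the hyperplane orthogonal to $e^0$. ∎

**Lemma 5.** *There is a set of measure zero that meets every trajectory of quadratic type converging to a nondegenerate minimum at which the Hessian has simple spectrum.*

*Proof.* There are countably many such minima, so fix one, with Hessian $H$. By (2) and (12), $(H-\mu_k)u_k=O(\vartheta_k)$. Hence $u_k=e_k+O(\vartheta_k)$, where $e_k$ is one of the $2p$ unit eigenvectors, and $\mu_k$ is within $O(\vartheta_k)$ of its eigenvalue. For small $\vartheta$ we have $e_{k+1}\perp e_k$.

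Take two trajectories with the same $e_0,\dots,e_n$. Put $t_k=|\delta u_k|$ and $d_k=|\delta x_k|$. We claim that for $k<n$, with some $C_2\ge1$,
$$t_k\le C_2(t_{k+1}+d_k),\qquad d_{k+1}\le C_2\vartheta(t_k+d_k). \tag{14}$$

Omit the index $k$ and mark $k+1$ by a prime. Since the vectors have unit length and consecutive directions are orthogonal,
$$(\delta u,u+\tilde u)=0,\qquad(\delta u,\tilde u')=-(u,\delta u').$$
The components of $\delta u$ along $e$ and $e'$ are therefore $O(t'+\vartheta t)$. Subtracting the equations (2) gives
$$(A-\mu)\delta u+(\delta A-\delta\mu)\tilde u=-\delta\beta\,\tilde u'-\beta\,\delta u'.$$
Project this equation onto $\{\tilde u,\tilde u'\}^\perp$, which removes $\delta\mu$ and $\delta\beta$. This projection differs by $O(\vartheta)$ from the projection onto $W=\{e,e'\}^\perp$. Since the spectrum is simple, $H-\mu$ has a uniformly bounded inverse on $W$. By (7), the $W$-component of $\delta u$ is thus $O(d+\vartheta t'+\vartheta t)$. Absorbing the terms $\vartheta t$ proves the first inequality of (14).

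For the second, take differences in $g'=s(\mu-A)u$ to get
$$|\delta g'|\le\tilde\beta|\delta s|+Cs\,(t+\|\delta A\|)\le C\vartheta(t+d).$$
Here we used $|\delta s|\le d+d'$, (7) and (12). Nondegeneracy gives $d'\le C|\delta g'|$, and (14) is proved.

Let $8C_2^3\vartheta\le1$. By (14), the inequality $t_k\ge2C_2d_k$ implies both $t_k\le2C_2t_{k+1}$ and $t_{k+1}\ge2C_2d_{k+1}$. Since $t_n\le C\vartheta_n$, in all cases
$$t_0\le2C_2d_0+C(2C_2)^n\vartheta_n. \tag{15}$$

For each word $e_0,\dots,e_n$, take the closure of the corresponding set of initial points, with $x^*$ removed. Inequality (15) persists on it. Let $N$ be the intersection over $n$ of the unions of these sets. It is a Borel set containing all the initial points in question.

Use $g$ as a coordinate near $x^*$. On a sphere $|g|=r\le\vartheta$ we have $d_0\le C\vartheta t_0$, so the first term on the right of (15) can be absorbed. The section of $N$ by this sphere is then covered by $(2p)^{n+1}$ sets of diameter $O\big((2C_2)^n\vartheta^{2^n}\big)$. Letting $n\to\infty$ shows that each section has surface measure zero. Hence $N$ has measure zero. ∎

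**9.** *Proof of Theorem 2.* Let $N_0$ be the union of the sets of Lemmas 3–5, the set of points at which the alternative in 2° fails, and the set of stationary points with $H\ne0$. The last set lies on the hypersurfaces $\{\partial_j\Phi=0,\ \nabla\partial_j\Phi\ne0\}$. Thus $N_0$ has measure zero.

Let $N_{j+1}$ be the set of points from which an invertible step leads into $N_j$. The invertible steps are covered by the graphs of countably many local $C^1$ diffeomorphisms, so every $N_j$ has measure zero.

Take $x_0\notin\bigcup N_j$. A trajectory from $x_0$ that ends where $H$ is positive semidefinite and singular satisfies a)–c) trivially. By induction, every other trajectory from $x_0$ consists of invertible steps and stays outside $\bigcup N_j$. In particular, it ends neither at a saddle point nor at a nondegenerate minimum. Assertions a) and b) now follow from Lemmas 1–4.

In case c), Lemmas 1, 2, 3 and 5 show that the trajectory is of zigzag type with $a=\lambda_1$ and $b=\lambda_p$. The set $F_\omega$ is finite and $u_{k+2}-u_k\to0$, so $u_{2k}\to u$ and $u_{2k+1}\to v$. Neither limit is an eigenvector, because $\beta>0$. Finally,
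$$\Phi(x_k)-\Phi(x^*)=\tfrac12r_k^2\big((H^{-1}u_k,u_k)+o(1)\big),$$
$$(H^{-1}u,u)=\frac\nu{ab},\qquad(H^{-1}v,v)=\frac\mu{ab}.$$
By (2), the ratio in (1) tends to $\beta^2/(\mu\nu)=1-ab/(\mu\nu)$. The upper bound follows from $\mu\nu\le(a+b)^2/4$. ∎

**10.** *Proof of Theorem 3.* Let $G$ be positive definite. For the scalar product $(G\,\cdot,\cdot)$, a step is $x'=x-\alpha d$, where $Gd=g(x)$ and $(d,g(x'))=0$. Write $g=g(x)$, $g'=g(x')$ and $H=H(x)$. Suppose that $g'\ne0$ and that $\alpha$ is a simple root.

If $h$ lies in the kernel of the derivative of $x\mapsto x'$, then
$$h-\alpha G^{-1}Hh\in\mathbb Rd,\qquad(G^{-1}Hh,g')=0.$$
These imply $(h,g')=0$ and $(G-\alpha H)h\in\mathbb Rg$. So the step is invertible whenever the pairing
$$\big((G-\alpha H)h,\ \zeta\big),\qquad h\perp g',\quad\zeta\perp g, \tag{16}$$
is nondegenerate. Put $W=\{g,g'\}^\perp$, so that $\{g'\}^\perp=\mathbb Rd\oplus W$.

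In a) and b) we examine all positive roots $\alpha$. The sets of bad data are then σ-compact, and Fubini's theorem applies to them.

a) Here $G=I$, and $g,g',H$ refer to $\Phi+q$. Fix $x$ and the gradient $g=ru\ne0$. The Hessian $S$ of $q$ remains free. Describe it by the number $\kappa=(Su,u)$, the vector $\eta=Su-\kappa u$, and its compression $S_0$ to $u^\perp$.

The derivative of $(\Phi+q)(x-tu)$ has the form $\psi(t)+\kappa t$, where $\psi\in C^1$ is independent of $S$. Apply Sard's theorem to $\psi(t)/t$. For almost every $\kappa$, all positive roots are simple, and hence countable. They do not depend on $\eta$ or $S_0$.

Fix a root $s$. The number $(g',Hu)$ is a quadratic polynomial in $\eta$ with leading part $-s|\eta|^2$. So it is nonzero for almost every $\eta$, and then $g'\ne0$.

The determinant of (16) is now a polynomial in $S_0$. Use the decompositions $\mathbb Ru\oplus W$ and $\mathbb Rg'\oplus W$, and put $S_0=tI$. The coefficient of $t^{p-2}$ is a nonzero multiple of $(g',Hu)$. Thus the determinant is nonzero for almost every $S_0$, and Fubini's theorem gives a).

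b) Suppose first that $H(x)d\wedge g(x)=0$ for all $x$ and $d$. Then the direction of $g$ is locally constant, and by analyticity $\Phi$ is a function of one linear form. Every exact step ends at a local minimum with singular Hessian, so 2° holds.

Otherwise $Hd\wedge g\ne0$ for almost all pairs $x,d$. Almost all pairs also have the following two properties.

First, the roots $\alpha$ with $g'\ne0$ are simple. Indeed, where $g'\ne0$ the equation $(d,g(x-\alpha d))=0$ defines a smooth hypersurface in the variables $x,d,\alpha$, as one sees by varying $d$ with $x-\alpha d$ fixed. Multiple roots are the critical points of its projection to $x,d$, and Sard's theorem applies.

Second, an exact step with $g'=0$ ends where the Hessian is positive semidefinite of rank at most one. Indeed, stationary points with Hessian of rank at least two lie on finitely many submanifolds of codimension two, which almost all lines miss. At a stationary point with negative semidefinite Hessian of rank one, a minimum along the line requires $H(x')d=0$. The line is then tangent to one of the hypersurfaces $\{\partial_j\Phi=0,\ \nabla\partial_j\Phi\ne0\}$, and almost all lines are transverse to these.

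Fix such a pair with $(g,d)>0$, and one of the countably many roots with $g'\ne0$. The symmetric matrices $G$ with $Gd=g$ are parametrized by their quadratic forms on $g^\perp$.

For $h=d$, expression (16) is the nonzero functional $\ell(\zeta)=-\alpha(Hd,\zeta)$, which does not depend on $G$. Choose $\zeta_0\in g^\perp$ outside $W\cup\ker\ell$. Choose a positive form $G_0$ on $g^\perp$ for which $\zeta_0$ is orthogonal to $W$. With the form $tG_0$, the coefficient of $t^{p-2}$ in the determinant of (16) is a nonzero multiple of $\ell(\zeta_0)$.

Hence (16) is nondegenerate for almost every $G$ with $Gd=g$. For fixed $x$, the map $G\mapsto G^{-1}g$ is a submersion, and Fubini's theorem gives b).

c) The exact step is unique and depends analytically on $x$ in the connected set $\mathbb R^p\setminus\{x^*\}$. In the plane of two eigenvectors with distinct eigenvalues, choose a unit vector $u$ such that $\mu=(H(x^*)u,u)$ is not an eigenvalue.

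Let $x\to x^*$ with $g(x)/|g(x)|=u$. By (8) and (9), the Jacobian of the step tends to
$$\frac{\beta^2}{\mu^2}\prod\Big(1-\frac\lambda\mu\Big)\ne0,$$
where the product runs over the remaining eigenvalues. The Jacobian is analytic, so it vanishes only on a set of measure zero. ∎

*Proof of Theorem 1.* We may ignore the constant term of $q$. The pairs $x,q$ for which $x$ is stationary for $\Phi+q$ are parametrized by $x$ and $S=\nabla^2q$. The parameters for which $H(x)+S$ is singular or has a multiple eigenvalue form a null set. The map $(x,S)\mapsto q$ is $C^1$ between spaces of equal dimension, so the image of this set is null. Thus, for almost every $q$, all stationary points are nondegenerate with simple spectrum.

Pairs of distinct nondegenerate stationary points lie on countably many $C^1$ branches $x^{(1)}(q),x^{(2)}(q)$. The difference of their values has gradient $x^{(1)}-x^{(2)}\ne0$ with respect to the linear coefficients of $q$. So for almost every $q$ the stationary values are also distinct.

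By the remark after (3), every bounded trajectory then converges. Theorems 3a, 2a and 2c complete the proof. ∎

**11.** *Proof of Theorem 4.* If $P$ has only one distinct root, one step reaches it. Assume that there are at least two. All trajectories are bounded, since $\Phi$ decreases along them and tends to infinity with $|z|$.

We first show that $P(z_k)\to0$ on every infinite trajectory. Suppose that instead $|P(z_k)|\downarrow c>0$. By (3), a subsequence tends to a point $z^*$ with $P'(z^*)=0$ and $|P(z^*)|=c$. Near $z^*$ put
$$f(z)=\log\frac{P(z)}{P(z^*)}=\gamma(z-z^*)^m\big(1+O(|z-z^*|)\big),\qquad\gamma\ne0,\quad m\ge2.$$

Let $z=z_k$ be a late point of the subsequence. It is a local minimum of $\operatorname{Re}f$ along the line of the preceding step, whose direction is $\pm i\overline{f'(z)}$. The second derivative along that line is nonnegative, so
$$\operatorname{Re}\frac{f''(z)}{f'(z)^2}\le0.$$
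Since $ff''/f'^2\to(m-1)/m$, it follows that $\operatorname{Re}f(z)\le o(|f(z)|)$.

Fix a small $\eta>0$, depending only on $m$. When $z$ is close enough to $z^*$, we have $|f'(w)/f'(z)-1|\le1/2$ in the disc $|w-z|\le\eta|z-z^*|$. Within this disc, $\operatorname{Re}f$ decreases along the antigradient ray at a rate of at least $|f'(z)|/2$. The next exact step therefore goes beyond the disc and lowers $\log|P|$ by at least
$$\tfrac12\eta\,|z-z^*|\,|f'(z)|\ge\tfrac12\eta\,|f(z)|>\operatorname{Re}f(z).$$
This gives $|P(z_{k+1})|<c$, a contradiction.

It remains to bound the set of points from which a trajectory can end at a zero of $P'$ that is not a root. Every exact step satisfies the semialgebraic conditions
$$g(z)\ne0,\qquad z\ne z',\qquad g(z)\parallel z-z',\qquad g(z')\perp z-z'. \tag{17}$$

If $z'$ is not stationary, the solutions $z$ lie on the line through $z'$ perpendicular to $g(z')$. They are zeros of the polynomial $(g(z),g(z'))$ on that line. This polynomial is nonzero at $z'$, so there are finitely many solutions.

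If $z'$ is one of the finitely many stationary points, every solution makes $(z-z')P'(z)/P(z)$ real. This rational function is nonconstant, because $P$ has two distinct roots. The solutions then form a set of dimension at most one.

By the theorem on the dimension of fibers of semialgebraic maps ⁽¹³⁾, the preimage under (17) of a semialgebraic set of dimension at most one is again such a set. Each of the successive preimages of the zeros of $P'$ therefore lies on a real algebraic curve. This proves the first assertion.

Under the nearest-minimum rule, $|P|$ does not increase along the segments of a trajectory. If $P(z_k)\to0$, the trajectory eventually remains in one component of an arbitrarily low sublevel set of $|P|$, and so it converges to one root. ∎
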